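# A SHORT PROOF OF THE ERROR BOUND FOR GREEDY PURSUITS ASSISTED WEIGHTED ℓ₁-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

***Abstract*—Narayanan, Sahoo and Makur bounded the reconstruction error of Greedy Pursuits assisted Weighted ℓ₁-minimization (GP-Wℓ₁) under a Restricted Isometry Property (RIP). Their proof sorts the error vector, cuts it into blocks, and estimates its head and tail separately. In this article, we replace these steps with one variance computation, a variant of Maurey's empirical method. It gives their bound, with constants no larger than theirs, whenever the denominator of their constants is positive, as their proof requires. The RIP inequality printed in their theorem does not always make this denominator positive. We therefore also prove, by the same method, that the printed inequality alone gives a bound of the same form with other explicit constants.**

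***Index Terms*—Weighted ℓ₁-minimization, restricted isometry property, Maurey's empirical method**

## I. INTRODUCTION

In Compressive Sensing (CS), a nearly sparse signal $x\in\mathbb R^n$ is estimated from $y=\Phi x+v$, where $\Phi\in\mathbb R^{m\times n}$ is known and the noise satisfies $\|v\|_2\le\epsilon$. The matrix $\Phi$ has the RIP of order $k$ with constant $\delta_k\in[0,1]$ if

$$(1-\delta_k)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_k)\|z\|_2^2 \tag{1}$$

for every $k$-sparse $z$, that is, every $z$ with at most $k$ non-zero entries. The GP-Wℓ₁ algorithm [1] runs several Greedy Pursuits (GPs) and converts their support estimates into weights for ℓ₁-minimization. Theorem 1 of [1] bounds the resulting error by the noise level and a weighted tail of $x$.

*Motivation and Relation to Prior Work:* The proof in [1] follows Friedlander et al. [2], who adapted the sorted block decomposition of Candès, Romberg and Tao [3]. The analysis of arbitrary weights in [4] uses the same decomposition. Chen and Li [5] treat a single weight by thresholding the error and applying the polytope lemma of Cai and Zhang [6]. All these proofs isolate the largest entries of the error, bound them, and then bound the remaining entries.

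This article bounds the whole error at once, by writing it as the mean of a random sparse vector. Such sampling is due to Maurey [7]. The closest earlier arguments are those of Oliveira [8, Lemma 5.1] and Lecué and Mendelson [9, Lemma 2.7], who use it to extend lower bounds on quadratic forms from sparse vectors to all vectors. They sample the entire vector. We keep the entries on the signal support fixed and sample only the others, a splitting also used by Rudelson and Zhou [10, Lemma 2.5]. Our contribution is to show that this combination gives the theorem of [1] in a few lines with no loss in its constants, and to settle the cases of the printed hypothesis that the proof in [1] does not reach. Our proofs do not rely on any of the cited results.

## II. PRIOR WORKS

We recall the algorithm and the bound of [1]. Suppose that $L$ GPs return support estimates, and let $N_l$ consist of the indices that occur in exactly $l$ of them. Each $i\in N_l$ receives the weight $w'(i)=w_l=1-l/L$. The output of GP-Wℓ₁ is any

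$$\hat x\in\arg\min_{\tilde x}\|\tilde x\|_{1,w'}\quad\text{s.t.}\quad\|\Phi\tilde x-y\|_2\le\epsilon, \tag{2}$$

where $\|z\|_{1,w'}=\sum_i w'(i)|z(i)|$. We write $z_S$ for the vector equal to $z$ on $S$ and to zero elsewhere.

Let $T$ be the support of a best $K$-term approximation of $x$. Let $U=N_1\cup\dots\cup N_L$ have size $s=aK\ge1$, and put

$$\alpha'=\frac{|U\cap T|}{aK},\qquad \beta'=\frac{|N_L\cap T|}{K},\qquad \gamma=1-\beta'+a(1-\alpha'),$$

$$A=\sqrt{1-\delta_{(a+1)K}},\qquad B=\sqrt{1+\delta_{aK}},\qquad \Delta=A-B\sqrt{\gamma/a}.$$

The weighted tail of the signal is

$$\sigma=\sum_{l=0}^{L-1}w_l\|x_{N_l\cap T^c}\|_1=\|x_{T^c}\|_{1,w'}.$$

The conclusion of [1, Theorem 1] is

$$\|\hat x-x\|_2\le D_1\epsilon+D_2\sigma,\qquad D_1=\frac{2(1+\sqrt{\gamma/a})}{\Delta},\quad D_2=\frac{2(A+B)}{\Delta\sqrt{aK}}. \tag{3}$$

It is derived there under the condition $\Delta>0$, which is described as equivalent to the hypothesis printed in the theorem,

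$$\delta_{aK}+\frac{a}{\sqrt\gamma}\,\delta_{(a+1)K}\le\frac{a}{\sqrt\gamma}-1. \tag{4}$$

The two conditions differ: $\Delta>0$ means $\gamma B^2<aA^2$, whereas (4) means $\sqrt\gamma\,B^2\le aA^2$. For $0<\gamma<1$, (4) implies $\Delta>0$. For $\gamma>1$, (4) can hold while $D_1$ and $D_2$ are negative, and then (3) can fail (see Section IV). Theorem 1 below proves (3) whenever $\Delta>0$. Theorem 2, which is needed only when $\Delta\le0$, supplies valid constants under (4) alone.

## III. PROPOSED PROOF STRATEGY FOR GP-Wℓ₁

Let $e_1,\dots,e_n$ be the standard basis. A *sample* of $z\ne0$ is the random vector

$$Z=\|z\|_1\operatorname{sgn}(z(i))\,e_i\quad\text{with probability}\quad|z(i)|/\|z\|_1 .$$

A sample of $0$ is $0$. Thus $Z$ is 1-sparse, $\mathbb EZ=z$ and $\|Z\|_2=\|z\|_1$. For a random vector $X$, write

$$\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|_2^2=\mathbb E\|X\|_2^2-\|\mathbb EX\|_2^2 .$$

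The variances of independent vectors add, since the cross terms have mean zero.

### A. Theoretical Analysis of GP-Wℓ₁

**Theorem 1:** In the setting of Section II, suppose that $\|v\|_2\le\epsilon$ and $\Delta>0$. Then every solution $\hat x$ of (2) satisfies

$$\|\hat x-x\|_2\le\frac{2}{\Delta}\,\epsilon+\frac{2B}{\Delta\sqrt{aK}}\,\sigma\le D_1\epsilon+D_2\sigma .$$

*Proof:* Put $h=\hat x-x$. Both $x$ and $\hat x$ are feasible, so $\|\Phi h\|_2\le2\epsilon$. Optimality and the triangle inequality give

$$\|x_T\|_{1,w'}+\sigma\ \ge\ \|x+h\|_{1,w'}\ \ge\ \|x_T\|_{1,w'}-\|h_T\|_{1,w'}+\|h_{T^c}\|_{1,w'}-\sigma .$$

Let $P=T\setminus N_L$, $Q=U\setminus T$ and $R=N_0\setminus T$. The weights lie in $[0,1]$, vanish on $N_L$ and equal 1 on $N_0$. Hence

$$\|h_R\|_1\le\|h_P\|_1+2\sigma. \tag{5}$$

Add $\|h_Q\|_1$ to both sides. Since $Q\cup R=T^c$ and $|P\cup Q|\le\gamma K$, the Cauchy–Schwarz inequality gives

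$$\|h_{T^c}\|_1\le\sqrt{\gamma K}\,\|h\|_2+2\sigma. \tag{6}$$

Let $Z_1,\dots,Z_s$ be independent samples of $h_{T^c}/s$. The vector $Y=h_T+Z_1+\dots+Z_s$ is $(a+1)K$-sparse and has mean $h$. Each $Z_j$ is 1-sparse, so $\operatorname{Var}(\Phi Z_j)\le\mathbb E\|\Phi Z_j\|_2^2\le B^2\|h_{T^c}\|_1^2/s^2$. Applying the RIP to $Y$,

$$A^2\|h\|_2^2\le A^2\,\mathbb E\|Y\|_2^2\le\mathbb E\|\Phi Y\|_2^2=\|\Phi h\|_2^2+\sum_{j=1}^s\operatorname{Var}(\Phi Z_j)\le4\epsilon^2+\frac{B^2}{s}\|h_{T^c}\|_1^2. \tag{7}$$

Taking square roots and inserting (6),

$$A\|h\|_2\le2\epsilon+B\sqrt{\gamma/a}\,\|h\|_2+\frac{2B\sigma}{\sqrt{aK}} .$$

This rearranges to the first inequality of the theorem. The second follows by comparing numerators with (3). $\square$

*Remark 1:* The upper RIP bound was applied only to 1-sparse vectors. Thus $B$ may be replaced, also in $\Delta$, by the largest column norm of $\Phi$. For unit-norm columns it suffices that $\delta_{(a+1)K}<(a-\gamma)/a$, whereas Remark 2 of [1] asks for $\delta_{(a+1)K}<(a-\gamma)/(a+\gamma)$.

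### B. Extension to the Printed Condition

To go beyond $\Delta>0$, we lower the variance by giving each index of $U$ its own sample. This is a form of stratified sampling, a standard device that Makovoz [11] also combined with Maurey's method. Put

$$p=1-\beta',\qquad q=a(1-\alpha'),\qquad \eta=\frac{B^2-A^2}{a}\ge0,\qquad \Theta=A^2-\eta\,(p+\sqrt{pq}).$$

Then $\gamma=p+q$, $|P|\le pK$ and $|Q|=qK$.

**Theorem 2:** In the setting of Section II, suppose that $\|v\|_2\le\epsilon$ and that (4) holds, with $\gamma>0$ so that it is defined. Then $\Theta>0$, and every solution $\hat x$ of (2) satisfies

$$\|\hat x-x\|_2\le\frac{2}{\sqrt\Theta}\,\epsilon+\left(\frac{4\eta\sqrt\gamma}{\Theta}+2\sqrt{\frac\eta\Theta}\right)\frac{\sigma}{\sqrt K}.$$

*Proof:* Condition (4) reads $B^2\le aA^2/\sqrt\gamma$, so $A>0$. From $p\le1$ and $a\le1+q$ we get $pa\le\gamma$ and $pq\le\gamma$. Hence $\eta\le A^2(1/\sqrt\gamma-1/a)\le A^2(\sqrt\gamma-p)/\gamma$, and

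$$\Theta\ge A^2-\eta\,(\sqrt\gamma+p)\ge A^2p^2/\gamma .$$

Thus $\Theta>0$ if $p>0$. If $p=0$, then $\Theta=A^2>0$.

Next, $\|\Phi z\|_2\le B\|z\|_2$ for every 2-sparse $z$. For $s\ge2$ this is (1). For $s=1$ we have $a/\sqrt\gamma=(K\cdot\gamma K)^{-1/2}\le1$, because $\gamma K$ is a positive integer. Then (4) forces $\delta_{K+1}=0$, which gives the claim.

Let $h=\hat x-x$. For $j\in U$, take independent samples $Z_j$ of $z_j=h_Q(j)e_j+h_R/s$. As before, $Y=h_T+\sum_{j\in U}Z_j$ is $(a+1)K$-sparse and has mean $h$. If $Z_j'$ is an independent copy of $Z_j$, then $Z_j-Z_j'$ is 2-sparse, so

$$\operatorname{Var}(\Phi Z_j)=\tfrac12\mathbb E\|\Phi(Z_j-Z_j')\|_2^2\le B^2\operatorname{Var}Z_j .$$

With $W=\sum_j\operatorname{Var}Z_j$, the computation (7) becomes

$$A^2(\|h\|_2^2+W)=A^2\,\mathbb E\|Y\|_2^2\le\mathbb E\|\Phi Y\|_2^2\le4\epsilon^2+B^2W. \tag{8}$$

Now $\operatorname{Var}Z_j=\|z_j\|_1^2-\|z_j\|_2^2\le(|h_Q(j)|+\|h_R\|_1/s)^2-h_Q(j)^2$. Sum over $j$ and apply (5), whose derivation did not use $\Delta>0$:

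$$\begin{aligned}
sW&\le\|h_R\|_1^2+2\|h_R\|_1\|h_Q\|_1\\
&\le\|h_P\|_1^2+2\|h_P\|_1\|h_Q\|_1+4\sigma\|h_{P\cup Q}\|_1+4\sigma^2\\
&\le K(p+\sqrt{pq})\|h\|_2^2+4\sigma\sqrt{\gamma K}\,\|h\|_2+4\sigma^2 .
\end{aligned}$$

The last line uses Cauchy–Schwarz and $2\|h_P\|_2\|h_Q\|_2\le\|h\|_2^2$. Since $B^2-A^2=\eta s/K$, substitution in (8) gives

$$\Theta\|h\|_2^2\le4\eta\sqrt{\gamma/K}\,\sigma\|h\|_2+4\epsilon^2+4\eta\sigma^2/K .$$

For $b,c\ge0$, the inequality $t^2\le bt+c$ implies $t\le b+\sqrt c$. Applying this to $t=\|h\|_2$, and using subadditivity of the square root, proves the bound. $\square$

*Remark 2:* Under the hypotheses of either theorem, a $K$-sparse signal is recovered exactly when $\epsilon=0$, because then $\sigma=0$.

## IV. COMPARATIVE RESULTS

*Steps of the proof:* The table compares the block argument with the proof of Theorem 1. The cone constraint (6) is standard and is common to both.

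| Step | Block argument [1]–[4] | Theorem 1 |
|---|---|---|
| Cone constraint from optimality | needed | needed |
| Sorting the error into blocks | needed | none |
| Comparing consecutive blocks and summing | needed | none |
| Separate head and tail bounds, then recombination | needed | none |
| Use of the RIP | on the head and on each block | in the variance computation (7) |

The restriction $a>1$, which is introduced within the proof in [1], is not needed either.

*Sampling the entire error:* Lemma 2.7 of [9] gives an inequality like (7), but with $\|h\|_1$ in place of $\|h_{T^c}\|_1$. Bounding $\|h\|_1$ through (6) produces the factor $1+\sqrt\gamma$ instead of $\sqrt\gamma$, and this factor does not vanish as the support estimates become exact. Keeping $h_T$ fixed is what yields the denominator $\Delta$ of [1].

*Why Theorem 2 needs other constants:* Let the rows of $\Phi\in\mathbb R^{39\times40}$ be an orthonormal basis of the hyperplane $\sum_iz(i)=0$. Then $\|\Phi z\|_2^2=\|z\|_2^2-\frac1{40}(\sum_iz(i))^2$, so $\delta_k=k/40$. Take $K=1$, $x=e_1$ and $L=2$, with support estimates $\{2\}$ and $\{3\}$. Then $a=2$ and $\gamma=3$. Condition (4) holds, since

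$$\sqrt\gamma\,B^2=1.05\sqrt3<1.85=aA^2 .$$

However, $\gamma>a$ gives $\Delta<0$, so the right side of (3) is negative for every $\epsilon>0$. The formulas for $D_1$ and $D_2$ therefore cannot be kept under (4) alone, while Theorem 2 applies.

## V. CONCLUSION

We derived the GP-Wℓ₁ error bound from the cone constraint and one variance computation, without sorting or block decomposition. The proof covers the whole range $\Delta>0$ in which the constants of [1] are positive, and it does not increase them. A stratified version of the computation gives a bound of the same form, with different constants, under the RIP inequality exactly as printed in [1].
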